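# Public Prophets: Private Stopping Rules Beyond Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a prophet inequality, independent values arrive one at a time and a stopping rule keeps one of them, aiming at the expected maximum. Suppose the rule is learned from $L$ samples per distribution and then published under $\varepsilon$-differential privacy. Earlier work treats the case in which the published rule is a threshold. We ask what can be gained by publishing something else.

For values spanning $k$ dyadic scales, we determine the best competitive ratio over all stopping rules up to a constant factor. For long sequences and $1\le\varepsilon L\le\log k$, it is $\Theta(\sqrt{\varepsilon L/\log k})$, whereas the best list of thresholds achieves $\Theta(\varepsilon L/\log k)$. The optimum is attained by a rule that accepts a periodic set of scales, and also by adaptive prices. The lower bound holds even if the rule stays hidden and only the winners of $\log k$ runs are revealed.

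## 1 Introduction

A prophet inequality compares an online decision maker, who must accept or reject each of $n$ independent values on arrival, with a prophet who takes the largest. When the distributions are known, half of the prophet's expected reward is attainable and no more (Krengel & Sucheston, 1978). A single threshold achieves this (Samuel-Cahn, 1984), even one learned from a single sample per distribution (Rubinstein et al., 2020). In the worst case, there is thus no reason to use any other kind of rule.

The paper *Private Prophets* (Anonymous, 2026) adds the requirement that the samples remain differentially private. Let values lie in $[0,B]$, allow an additive loss $B_0$, and put $k=\lceil\log_2(B/B_0)\rceil$. That paper shows that a published threshold needs $\Theta((\log k)/\varepsilon)$ samples per distribution for a constant competitive ratio. With one sample, it is constant-competitive only against the $\Theta((\log k)/\varepsilon)$-th largest value. In contrast, $\Theta(1/\varepsilon)$ samples suffice under *index privacy*, where only the winner is revealed.

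These two settings differ in two ways. In the first, the rule is public, and it is also required to be a threshold. The known lower bounds use the second restriction: a threshold suits only one range of scales, so it discloses that range. A general rule can suit many scales at once, and it can infer the scale from the values it has already rejected. This leads to our question:

> If the whole stopping rule must be published, is a threshold still the right thing to publish?

### 1.1 Our Contribution

We answer this question up to constant factors. Write $a=\varepsilon L$ and $d=\lceil\log_2(k+2)\rceil$, and define

$$\Phi(a,d):=\min\Big\{1,\ \sqrt{a/d},\ a/\sqrt d\Big\}.$$

Throughout, $0<\varepsilon\le1$. The lower bounds assume that $k$ is sufficiently large and $a\ge k^{-1/2}$. Some condition on $a$ is needed, since a random threshold achieves ratio $\Omega(1/k)$ with no samples at all.

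**Theorem 1.1** (Informal, see Theorems 2.1 and 2.5). *The best competitive ratio of an $\varepsilon$-differentially private published stopping rule is $\Theta(1/n+\Phi(a,d))$. It is attained by a rule that ignores both time and history, and also by a rule that posts adaptive prices.*

The first optimal rule is not monotone: it may accept a value and refuse a larger one. The second is monotone but uses the history. One of these features is necessary, even if each arrival may have its own threshold.

**Theorem 1.2** (Informal, see Theorems 3.1 and 3.2). *The best competitive ratio of an $\varepsilon$-differentially private list of $n$ thresholds is $\Theta(1/n+\min\{1,a/d\})$.*

For one sample, constant $\varepsilon$ and large $n$, the ratios against the expected maximum are as follows.

| Published object | Best competitive ratio |
|---|---|
| One threshold | $O((\log k)/k)$ |
| A list of thresholds | $\Theta(1/\log k)$ |
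| Any stopping rule | $\Theta(1/\sqrt{\log k})$ |

Thresholds are therefore far from optimal when samples are scarce. For a constant ratio, however, every published rule needs $\Omega((\log k)/\varepsilon)$ samples. Hiding the rule only postpones this cost.

**Theorem 1.3** (Informal, see Corollary 2.7). *Suppose a hidden rule is run $T$ times and only the winners are revealed. A constant competitive ratio then has sample complexity $\Theta(\min\{T,\log k\}/\varepsilon)$.*

The two sample complexities of Anonymous (2026) are the endpoints $T=1$ and $T=\infty$. We have not optimized constants, and we do not determine the optimal subconstant ratio when $T\ll\log k$.

### 1.2 Related Work

**Private Prophet Inequalities** The closest work is Anonymous (2026). We take from it the model, the private choice of a threshold by rank, and the packing of instances across scales that we adapt in Section 3.2. Azize et al. (2026) study a different problem, with known distributions and locally privatized online values.

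**Private Learning and Prediction** The distinction between thresholds and general rules resembles that between proper and improper learning. Improper learners can save samples for point functions (Beimel et al., 2010). For threshold functions on $k$ points, Feldman & Xiao (2015) prove that $\Omega(\log k)$ samples remain necessary, through the one-way communication complexity of greater-than (Miltersen et al., 1998). Bun et al. (2017) use binary search to show that $T$ online threshold queries require $\Omega(T/\varepsilon)$ samples under pure privacy.

Our lower bound uses the same binary search tree as these works, but their theorems do not apply to stopping rules. A stopping rule has a history as side information, need only recognize a large value with small probability, and is learned from $nL$ entries with $n$ unbounded.

**Tools** Our mechanism combines random rounding for stability (Impagliazzo et al., 2022), a margin of stability as in propose-test-release (Dwork & Lei, 2009), and mixing with a uniform output to obtain pure privacy (see Balcer & Vadhan, 2019). It also uses fingerprints modulo a random prime (Karp & Rabin, 1987) and amplification by subsampling (Kasiviswanathan et al., 2011). Comparing integers through fingerprints of their prefixes is a standard idea from communication complexity.

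### 1.3 Preliminaries

**Prophet Inequalities** An *instance* is a product distribution $\mathcal D$ on $[0,B]^n$. The dataset $\mathbf s$ consists of $L$ independent rows from $\mathcal D$, and the online sequence $\mathbf x$ is one more. A *stopping rule* decides whether to accept $x_i$ from $x_1,\dots,x_i$ and its own coins. A *mechanism* is a randomized map from datasets to stopping rules. Let $\mathsf{ALG}$ be the accepted value, or zero if there is none, and let $\mathsf{OPT}=\mathbb E\max_i x_i$. For $c\in(0,1]$, a mechanism is *$c$-competitive* if on every instance

$$\mathbb E[\mathsf{ALG}]\ge c\,(\mathsf{OPT}-B_0).$$

Our lower bounds use only the weaker inequality $\mathbb E[\mathsf{ALG}]\ge c\,\mathsf{OPT}-B_0$.

A rule is *stationary* if it accepts each arrival independently, with a probability depending only on its value. A *price rule* accepts $x_i$ when it is at least a price computed from $x_1,\dots,x_{i-1}$ and the coins. A *threshold list* fixes all prices $T_1,\dots,T_n\in[0,\infty]$ in advance.

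**Differential Privacy** Datasets are *neighbors* if they differ in one entry. A randomized output is *$\varepsilon$-private* if passing to a neighbor changes the probability of every event by a factor of at most $e^\varepsilon$.

**Definition 1.4.** *A mechanism is* $\varepsilon$-rule private *if the rule it outputs is $\varepsilon$-private. It is* $\varepsilon$-index private for $T$ runs *if, for all fixed sequences $\mathbf x^1,\dots,\mathbf x^T$, the vector of winning indices is $\varepsilon$-private. Here one learned rule is run on each sequence with fresh coins, and "no winner" is a possible outcome.*

Rule privacy implies index privacy for every $T$. We use three standard facts (Dwork & Roth, 2014).

- Privacy parameters add under adaptive composition.
- Changing $r$ entries changes the expectation of a nonnegative function of an $\varepsilon$-private output by a factor of at most $e^{\varepsilon r}$. This is *group privacy*.
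- If $f(\mathbf s,o)$ changes by at most one between neighbors, then sampling $o$ with probability proportional to $e^{-f(\mathbf s,o)}$ is $2$-private.

### 1.4 Our Techniques

**Upper Bound** A scale is a $d$-bit number. We would like to publish a pivot scale $b$ near the top of the sample, but releasing $d$ bits costs a rank error of order $d$. Instead, we write $b$ with $q$ digits and group the other scales by the first digit in which they differ from $b$. This gives $O(q)$ intervals. Modulo a random prime, one interval can be described with $O(d/q+\log d)$ bits, and we publish just one. The rank error falls accordingly.

An interval that receives $w$ arrivals can accept each only with probability about $1/w$. We compensate by publishing it with probability proportional to $w$. For constant $\varepsilon$, the total weight is about $q+d/(qL)$, which is smallest at $q=\sqrt{d/L}$.

**Lower Bound** A competitive rule must accept an unexpectedly large value with probability $\Omega(c)$ at every position. Among $m$ typical values, it accepts each with average probability at most $1/m$. We encode a secret string in the instance so that each bit determines whether a certain probe is unexpectedly large or typical. The probe and its history depend only on earlier bits. An observer who bets on each bit according to the rule's response gains $\Omega(cd)-O(d/m)$ in expected log-wealth. For $a\ge1$, privacy caps this gain at $am$, and balancing the terms gives the square root.

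## 2 Rule Privacy

### 2.1 Upper Bound

**Theorem 2.1** (Upper bound). *For all $n$, $L$ and $\varepsilon\le1$, there is an $\varepsilon$-rule private mechanism with competitive ratio $\Omega(1/n+\Phi(a,d))$ that outputs stationary rules. There is another that outputs price rules.*

Accepting each arrival with probability $1/(2n)$ selects every index with probability at least $1/(4n)$. This uses no samples and belongs to all our classes of rules. It therefore suffices to achieve $\Omega(\Phi(a,d))$.

**Levels.** Give a value level $0$ if it is below $B_0$, and level $j\ge1$ if it lies in $[2^{j-1}B_0,2^jB_0)$. In the upper bounds, samples, arrivals and prices are all expressed as levels. Samples and arrivals then lie in $\{0,\dots,2^d-1\}$, and intervals are sets of integers.

Let $C(S)$ count the dataset entries in $S$. Let $s_{(1)}\ge s_{(2)}\ge\cdots$ be the sorted entries, followed by infinitely many zeros. Put $\lambda(t)=\sum_i\mathbb P(x_i\ge t)$, and let $\theta$ be the largest level with $\lambda(\theta)\ge1/2$. Call a pair $(i,t)$ *early* if

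$$t\ge\max\{\theta,1\}\qquad\text{and}\qquad\sum_{i'<i}\mathbb P(x_{i'}\ge t)\le\tfrac12 .$$

A mechanism is *$c$-ready* if, for every instance, early pair $(i,t)$ and level $y\ge t$, it selects $i$ with probability at least $c$ when $x_i$ is set to $y$.

The next lemma reduces the theorem to readiness with a constant privacy parameter. Its proof, and those of the two lemmas after it, are in Appendix A.

**Lemma 2.2.** *Suppose that for every $L'\le d$ there is an $8$-rule private, $c(L')$-ready mechanism using $L'$ rows. Let $H=\lceil e^8/\varepsilon\rceil$. Then there is an $\varepsilon$-rule private mechanism using $L$ rows with competitive ratio*

$$\tfrac14\,c\big(\min\{\lfloor L/H\rfloor,d\}\big)\ \text{ if }L\ge H,\qquad \tfrac{L}{4H}\,c(1)\ \text{ if }L<H.$$

*The reduction preserves stationary rules, price rules and threshold lists.*

Our intervals will depend on the data, so we need a uniform comparison between sample counts and online counts.

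**Lemma 2.3.** *There is an absolute integer constant $K$ with the following property. Fix $i$, and let $z=\max\{0,x_1,\dots,x_{i-1}\}$. With probability at least $99/100$, every interval $I$ containing an integer at least $z$ satisfies*

$$\#\{i'<i:x_{i'}\in I\}\le K\,(1+C(I)/L).$$

**Sketches.** Assume from now on that $L\le d$. For a large absolute integer constant $\Gamma$, set

$$q=\lceil\sqrt{d/L}\,\rceil,\qquad \beta=2^{\lceil d/q\rceil},\qquad W=\Gamma qL,$$
$$U=7W+d+10,\qquad N=K(1+2U),\qquad P=4d\beta(N+3).$$

Then $2^d\le\beta^q\le2^{2d}$, $\log_2\beta\le qL$, and $\sqrt d\le qL\le2d$.

A *$j$-cell* is an interval $[u\beta^j,(u+1)\beta^j)$ with $u\in\mathbb Z$. A *sketch* is a pair $(A,m)$ with $m\in[7W]$ and

$$A=I+p\beta^j\mathbb Z .$$

Here $0\le j<q$, $p$ is one of the first $P$ primes, and $I$ is a nonempty union of at most $\beta$ consecutive $j$-cells. Let $\mathcal S$ be the set of sketches. The $P$-th prime is at most $2P^2$, so $|\mathcal S|\le14WqP^3\beta$, and hence $\ln|\mathcal S|\le4qL+O(\ln(\Gamma d))$. We can thus fix $\Gamma\ge50$ so that, for all $L\le d$,

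$$|\mathcal S|\le e^W\qquad\text{and}\qquad(d+1)e^{-W}\le1/100. \tag{1}$$

**Pieces.** Fix a level $b$. For $0\le j<q$, removing the $j$-cell of $b$ from its $(j+1)$-cell leaves a left interval and a right interval. Call the nonempty ones *pieces* of resolution $j$. Also call $\{b\}$ a piece of resolution $0$. There are at most $2q+1$ pieces, and they partition $[0,\beta^q)$. The *load* of a piece is

$$w(I)=1+\big\lfloor C(I\cap(b,\infty))/L\big\rfloor .$$

Define a distribution $Q_{\mathbf s,b}$ on sketches as follows. Draw a piece $I$ and a number $m\in[7W]$ with joint probability proportional to $e^{-(m-w(I))_+}$. Draw $p$ uniformly from the first $P$ primes. Output $(I+p\beta^j\mathbb Z,\,m)$, where $j$ is the resolution of $I$.

**The mechanism.** Algorithm 1 first chooses a crude floor, which limits the number of relevant arrivals. It then rounds a sample quantile to a random grid so that the result is stable. The resulting pivot is never published.

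---

**Algorithm 1** PRIVATESKETCH

1. *Floor.* Draw $\tau\in\{0,\dots,2^d-1\}$ with probability proportional to
$$\exp\big(-\operatorname{dist}(U,[C((\tau,\infty)),\,C([\tau,\infty))])\big),$$
where the right endpoint is read as $\infty$ for $\tau=0$.
2. *Spread.* Let $\Delta(r)=s_{(4W-r)}-s_{(4W+r)}+1$. Put $r_{-1}=0$ and $r_\nu=\max\{0\le r\le3W:\Delta(r)\le2^\nu\}$. Draw $\nu\in\{0,\dots,d\}$ with probability proportional to $\exp(-\operatorname{dist}(2W,[r_{\nu-1},r_\nu]))$.
3. *Grid.* Draw a uniform residue class modulo $2^{\nu+1}$. Let $\psi$ round to the nearest member of this class, breaking ties downward, and then clip to $[0,2^d-1]$.
4. *Pivot and margin.* Set $b=\psi(s_{(4W)})$ and
$$g=\max\{0\le r\le W:\psi(s_{(4W-r)})=\psi(s_{(4W+r)})\}.$$
5. *Sketch.* Draw $\omega=(A,m)\in\mathcal S$ with probability
$$\frac{1+(e^g-1)\,Q_{\mathbf s,b}(\omega)}{|\mathcal S|+e^g-1}.$$
6. **Return** $(\tau,A,m)$.

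---

**Lemma 2.4.** *Algorithm 1 is $8$-private. With probability at least $1/5$ over the dataset and Steps 1–3,*

$$\tau\le b\le\theta,\qquad C((\tau,\infty))\le2U,\qquad C((b,\infty))<7W,\qquad g=W. \tag{2}$$

**The published rules.** Both rules give each arrival an independent coin with heads probability $1/(2m)$.

- The *periodic rule* accepts $x_i$ if $x_i\ge\tau$, $x_i\in A$, and its coin is heads. This rule is stationary.
- The *price rule* first chooses one of two modes with equal probability. Before arrival $i$ it computes $u_i=\max\{\tau,x_1+1,\dots,x_{i-1}+1\}$. If $u_i\notin A$, the price is $\infty$. Otherwise, in *jump mode* the price is the least integer above $u_i$ outside $A$, or $\infty$ if none exists. In *step mode* it is $u_i$ on heads and $\infty$ on tails.

*Proof of Theorem 2.1.* By Lemmas 2.2 and 2.4, it suffices to show that both rules are $\Omega(1/q)$-ready. Fix an early pair $(i,t)$ and set $x_i=y\ge t$.

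Let $\mathcal E$ be the event that (2) holds, all earlier arrivals are below $t$, and the conclusion of Lemma 2.3 holds. The first two conditions are independent, so

$$\mathbb P(\mathcal E)\ge\tfrac15\cdot\tfrac12-\tfrac1{100}=\tfrac9{100}.$$

Fix a dataset, outcomes of Steps 1–3, and earlier arrivals in $\mathcal E$. Then $\tau\le b\le t\le y$. By Lemma 2.3 applied to $(\tau,\infty)$, at most $N$ earlier arrivals exceed $\tau$.

Since $g=W$ and $|\mathcal S|\le e^W$, Step 5 gives every sketch at least half its probability under $Q_{\mathbf s,b}$. At the cost of a factor two, assume the sketch is drawn from $Q_{\mathbf s,b}$. The total weight of all pairs $(I,m)$ is at most

$$\sum_I(w(I)+1)\le2(2q+1)+7W/L\le(6+7\Gamma)q.$$

Also $w(I)\le7W$ for every piece. Consequently,

$$\text{each pair }(I,m)\text{ with }m\le w(I)\text{ is drawn with probability at least }\frac1{(6+7\Gamma)q}. \tag{3}$$

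**Avoiding the other copies of a piece.** Fix a piece $I$ of resolution $j$ and a set $V\subseteq[0,\beta^q]$ with $|V|\le N+3$. Call $p$ *clean* if every point of $V$ in $I+p\beta^j\mathbb Z$ belongs to $I$. An unclean prime divides $\lfloor v/\beta^j\rfloor-u$ for some $v\in V\setminus I$ and one of the at most $\beta$ cell indices $u$ of $I$. This difference is nonzero and at most $2^{2d}$ in absolute value, so it has at most $2d$ prime divisors. Thus at most $2d\beta(N+3)=P/2$ primes are unclean.

**Load cancels thinning.** Suppose that, given the piece $I$ and a clean prime, the rule selects $i$ whenever its coin is heads and at most $2Kw(I)$ specified earlier coins are tails. For $w(I)/2\le m\le w(I)$, this has probability at least

$$\frac1{2m}\Big(1-\frac1{2m}\Big)^{2Kw(I)}\ge\frac{e^{-4K}}{2w(I)}.$$

There are at least $w(I)/2$ such integers $m$. By (3), the rule selects $i$ with probability at least

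$$\frac12\cdot\frac{w(I)}2\cdot\frac1{(6+7\Gamma)q}\cdot\frac{e^{-4K}}{2w(I)}=\Omega(1/q). \tag{4}$$

**The periodic rule.** Let $I$ be the piece containing $y$. Let $V$ be the set of earlier levels that are at least $\tau$, so $|V|\le N+1$. With a clean prime, only earlier arrivals in $I$ can be accepted. If $I=\{b\}$, there are none, since all are below $y$. Otherwise $I$ lies to the right of $b$, and Lemma 2.3 bounds their number by $K(1+C(I)/L)\le2Kw(I)$. In both cases (4) applies.

**The price rule.** We have $u_1\le\dots\le u_i\le t$. Let $I$ be the piece containing $u_i$, and take $V=\{u_1,\dots,u_i\}\cup\{1+\max I\}$. Then $|V|\le N+3$. With a clean prime, a finite price is posted at time $i'\le i$ only if $u_{i'}\in I$.

If $u_i<b$, consider jump mode and $m=1$. Every finite price up to time $i$ equals $1+\max I\le b\le y$. No earlier arrival meets this price, since that would force $u_i>\max I$. So $i$ is selected, and (3) gives probability $\Omega(1/q)$.

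If $u_i\ge b$, consider step mode. An earlier arrival can be accepted only if $u_{i'}\in I$ and $u_{i'}\le x_{i'}<u_i$. This places $x_{i'}$ in $I\setminus\{u_i\}$. There is no such arrival if $I=\{b\}$, and otherwise there are at most $2Kw(I)$ by Lemma 2.3. On heads, the price at time $i$ is $u_i\le y$. So (4) applies again, with a further factor $1/2$ for the mode. □

### 2.2 Lower Bound

We prove the lower bound under the weaker requirement of index privacy for $T$ runs. Taking $T=d$ matches Theorem 2.1.

**Theorem 2.5** (Lower bound). *Let $k$ be sufficiently large and $a\ge k^{-1/2}$. If a $c$-competitive mechanism is $\varepsilon$-index private for $T$ runs, then*

$$c=O\big(1/n+\Phi(a,\min\{T,d\})\big).$$

We return from levels to values. Put $\alpha=\max\{a,1\}$ and $R=k^3$. The first step shows that a competitive rule must be prepared for a value that its samples do not suggest.

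**Lemma 2.6.** *Let a mechanism be $c$-competitive and $\varepsilon$-index private for one run, where $k\ge4$, $c\ge1/k$ and $\alpha\le k$. Let $RB_0\le V\le B$, and let $\mathcal D$ be supported on $[0,V/R]^n$. Draw the dataset and $x_1,\dots,x_{i-1}$ from $\mathcal D$, and set $x_i=V$. Then $i$ is selected with probability at least $c/(2e^2)$.*

*Proof.* Form $\mathcal D'$ by overwriting coordinate $i$ with $V$ with probability $1/\alpha$. Let $\pi'$ be the probability in the statement when the dataset comes from $\mathcal D'$ instead. Competitiveness on $\mathcal D'$ gives

$$cV/\alpha-B_0\le\pi'V/\alpha+V/R,$$

so $\pi'\ge c-2\alpha/R\ge c/2$. A dataset from $\mathcal D'$ arises from one from $\mathcal D$ by overwriting an independent random set of $\mathrm{Bin}(L,1/\alpha)$ entries. By group privacy, $\pi'$ exceeds the desired probability by a factor of at most

$$\big(1+(e^\varepsilon-1)/\alpha\big)^L\le e^{2a/\alpha}\le e^2. \qquad\square$$

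*Proof of Theorem 2.5.* Let $D_0=\min\{T,\lfloor d/4\rfloor\}$. We may assume $a<D_0$, since otherwise the claim is $c=O(1)$. Set

$$h=\min\{\lceil1/a\rceil,n\},\qquad m=\min\big\{\lfloor\sqrt{D_0/\alpha}\rfloor,\lfloor n/h\rfloor\big\},\qquad D=m\lfloor D_0/m\rfloor.$$

Then $m\ge1$, $mh\le\min\{n,k\}$ and $D_0/2\le D\le T$. If $a\ge1$ then $h=1$, and if $a<1$ then $ah\le2$. We will show that

$$c=O\Big(\frac{am}D+\frac1{mh}\Big). \tag{5}$$

This suffices, because $am/D\le2a/\sqrt{\alpha D_0}=2\Phi(a,D_0)$ and $mh\ge\frac12\min\{n,\sqrt{\alpha D_0}/a\}$. In proving (5) we may assume $c\ge1/(mh)\ge1/k$.

**The instances.** For $0\le y<2^D$ and $r\in[h]$, let $v(y,r)=B_0R^{yh+r}$. These values are at most $B$, since $2^Dh\log_2R=O(k^{3/4}\log k)$.

Draw a uniform string $\sigma\in\{0,1\}^D$. For $t\in[D]$, let $y_t$ have binary expansion $\sigma_1\cdots\sigma_{t-1}10\cdots0$ of length $D$. Define two blocks of $h$ values,

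$$P_t=(v(y_t,1),\dots,v(y_t,h)),\qquad S_t=\sigma_tP_t .$$

Viewing $\sigma$ as an integer, we have $y_t\le\sigma$ if $\sigma_t=1$, and $y_t>\sigma$ if $\sigma_t=0$. In the latter case, each entry of $P_t$ is at least $R$ times every entry of every $S_{t'}$.

Split $[D]$ into consecutive groups $G_1,\dots,G_m$ of equal size. Draw $u_j\in G_j$ uniformly and independently, and form the length-$n$ sequence

$$X(u)=(S_{u_1},\dots,S_{u_m},0,\dots,0).$$

The dataset $\mathbf s$ depends on the regime.

- If $a\ge1$, the law of $X(u)$ given $\sigma$ is a product distribution, since $h=1$. Let $\mathbf s$ consist of $L$ fresh rows from this law.
- If $a<1$, let $\mathbf s$ consist of $L$ copies of $X(u)$.

In either case, $\mathbf s$ has at most $mhL$ nonzero entries.

**The runs.** Learn a rule from $\mathbf s$. For $t\in G_j$, give run $t$ the sequence

$$Z^t=(S_{u_1},\dots,S_{u_{j-1}},P_t,0,\dots,0).$$

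Let $Y_t$ indicate that this run stops in block $j$. The sequence $Z^t$ depends only on $u$ and $\sigma_1,\dots,\sigma_{t-1}$.

**Claim 1.** *If $\sigma_t=0$, then $\mathbb P(Y_t=1\mid\sigma)\ge ch/(2e^4)$.*

*Proof of Claim 1.* For $a\ge1$, apply Lemma 2.6 with $V=v(y_t,1)$.

For $a<1$, fix $u$ and $r\in[h]$. Replace the first $r-1$ entries of block $j$ of $X(u)$ by those of $P_t$. Apply Lemma 2.6 to the point mass at this sequence, with $V=v(y_t,r)$ at position $r$ of block $j$. The online input in that lemma agrees with $Z^t$ through this position. Its dataset differs from $\mathbf s$ in at most $hL$ entries, which costs a factor $e^{ah}\le e^2$. So run $t$ stops at this position with probability at least $c/(2e^4)$. These events are disjoint for different $r$. □

**Claim 2.** *For every $\sigma$, we have $\sum_{t:\sigma_t=1}\mathbb P(Y_t=1\mid\sigma)\le e^2D/m$.*

*Proof of Claim 2.* Let $E_j$ be the event that the rule learned from $\mathbf s$ stops in block $j$ when run on $X(u)$. Take $t\in G_j$ with $\sigma_t=1$. Replacing $u_j$ by $t$ makes $X(u)$ agree with $Z^t$ through block $j$. For $a\ge1$, this replacement does not affect the dataset. For $a<1$, it changes at most $hL$ entries. Hence

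$$\mathbb P(Y_t=1\mid\sigma)\le e^2\,\mathbb P(E_j\mid\sigma,u_j=t).$$

Summing over such $t\in G_j$ gives at most $e^2(D/m)\,\mathbb P(E_j\mid\sigma)$. The events $E_j$ are disjoint, so summing over $j$ proves the claim. □

**The bet.** Whenever $Y_t=1$, an observer stakes half of her wealth on $\sigma_t=0$. Starting from one, her final wealth is

$$F=\prod_{t=1}^D\big(1+Y_t(\tfrac12-\sigma_t)\big).$$

Suppose first that the rule is learned from the all-zero dataset, with the same online sequences. Then $Y_1,\dots,Y_t$ are determined by the rule, its coins, $u$, and $\sigma_1,\dots,\sigma_{t-1}$. The bit $\sigma_t$ is independent of all of these. Every bet is fair, so $\mathbb EF=1$.

For fixed $\sigma$, $u$ and $\mathbf s$, the online sequences are fixed and $F$ is a nonnegative function of the winners. Group privacy therefore gives $\mathbb EF\le e^{amh}$ when the rule is learned from $\mathbf s$. By Jensen's inequality and the two claims,

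$$amh\ \ge\ \mathbb E\ln F\ \ge\ \ln\tfrac32\cdot\frac D2\cdot\frac{ch}{2e^4}-\ln2\cdot\frac{e^2D}m .$$

Dividing by $Dh$ proves (5). □

### 2.3 Reusing a Hidden Rule

**Corollary 2.7.** *Fix a sufficiently small constant $c>0$, and let $n$ and $k$ be sufficiently large in terms of $c$. The least $L$ for which a $c$-competitive mechanism can be $\varepsilon$-index private for $T$ runs is $\Theta(\min\{T,d\}/\varepsilon)$.*

*Proof.* If $a\ge k^{-1/2}$, Theorem 2.5 gives $a=\Omega(\min\{T,d\})$. If $a<k^{-1/2}$, add unused rows until $k^{-1/2}\le a\le2k^{-1/2}$. The theorem then gives $c=O(1/n+k^{-1/2})$, a contradiction.

By Theorem 2.1, $O(d/\varepsilon)$ rows suffice for every $T$. For the bound $O(T/\varepsilon)$, we use Theorem 3.1 of Anonymous (2026). For $L\ge512$, it gives a mechanism that is $(512/L)$-index private for one run and earns $\mathsf{OPT}/10$ on all instances with continuous marginals on $[0,\infty)$. Add independent uniform noise from $[0,B_0/10]$ to every sample and arrival. The marginals become continuous, and the true expected reward is at least $(\mathsf{OPT}-B_0)/10$. Running this mechanism $T$ times with fresh coins is $(512T/L)$-private by composition. □

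## 3 Threshold Lists

### 3.1 Upper Bound

**Theorem 3.1.** *There is an $\varepsilon$-rule private mechanism that outputs threshold lists and has competitive ratio $\Omega(1/n+\min\{1,a/d\})$.*

*Proof.* The term $1/n$ is obtained as before. By Lemma 2.2, it remains to give an $8$-private, $\Omega(L/d)$-ready mechanism for $L\le d$.

Take the floor $\tau$ from Algorithm 1. With probability $1/2$, set every threshold to level $\tau$. Otherwise, independently set each threshold to level $\tau+1$ with probability $L/(2d)$, and to $\infty$ with the remaining probability.

Fix an early pair $(i,t)$ and $x_i\ge t$, and condition on the event $\mathcal E$ from the proof of Theorem 2.1. If $\tau=t$, the first list selects $i$. If $\tau<t$, at most $K(1+2U/L)=O(d/L)$ earlier arrivals exceed $\tau$. The second list then selects $i$ with probability at least $\frac L{2d}(1-\frac L{2d})^{O(d/L)}=\Omega(L/d)$. □

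### 3.2 Lower Bound

**Theorem 3.2.** *Let $k$ be sufficiently large and $a\ge k^{-1/2}$. An $\varepsilon$-rule private, $c$-competitive mechanism that outputs threshold lists has $c=O(1/n+a/d)$. If $n\ge2$ and all thresholds in each list are equal, then also $c=O(e^{2a}(\log k)/k)$.*

*Proof.* Keep $R=k^3$, and let $J=\lfloor(k-1)/\log_2R\rfloor$. For $\ell\in[J]$, put $v_\ell=B_0R^{\ell-1}$. The real intervals $(v_\ell,Rv_\ell]$ are disjoint and lie in $[0,B]$.

For the first claim we may assume $a\le d/8$. Put $m=\min\{n,\lfloor d/(8a)\rfloor\}$, so that $m\le d\sqrt k\le k$. We must show $c=O(1/m)$, and may assume $c\ge1/m$.

Consider the deterministic instance with $m$ copies of $v_\ell$ followed by zeros. By Lemma 2.6, for each $j\le m$,

$$\mathbb P(T_1,\dots,T_{j-1}>v_\ell,\ T_j\le Rv_\ell)\ge c/(2e^2).$$

The corresponding events with $T_j\le v_\ell$ are disjoint. So the expected number of $j\le m$ with $T_j\in(v_\ell,Rv_\ell]$ is at least $cm/(2e^2)-1$. Transfer this bound to the all-zero dataset by group privacy and sum over $\ell$. This gives

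$$\frac{cm}{2e^2}-1\le\frac{m\,e^{am}}J\le\frac{d\sqrt k\,e^{d/8}}J=o(1)$$

as $k\to\infty$, since $e^{d/8}=O(k^{1/4})$ and $J=\Omega(k/\log k)$. Thus $c=O(1/m)$.

The second claim is the packing argument of Anonymous (2026, Section A.2.1) with a larger gap between scales. On the instance $(v_\ell,Rv_\ell,0,\dots,0)$, a common threshold must lie in $(v_\ell,Rv_\ell]$ with probability at least $c-2/R$. Transferring to the all-zero dataset gives $Je^{-2a}(c-2/R)\le1$. □

## A Rule Privacy

### A.1 From Readiness to Reward

*Proof of Lemma 2.2.* We first bound the reward of a $c$-ready mechanism. Let $Y$ be the selected level, with $Y=0$ if nothing is selected, and let $M$ be the largest online level.

For $t\ge\max\{\theta,1\}$, the indices $i$ with $(i,t)$ early form a prefix. Their probabilities $\mathbb P(x_i\ge t)$ sum to at least $\min\{\lambda(t),1/2\}$. Therefore

$$\mathbb P(Y\ge t)\ge c\min\{\lambda(t),\tfrac12\}\ge\tfrac c2\,\mathbb P(M\ge t). \tag{6}$$

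For $1\le t<\theta$, we have $\mathbb P(Y\ge t)\ge\mathbb P(Y\ge\theta)\ge c/2$. So (6) holds for all $t\ge1$.

Let $\varphi(0)=0$ and $\varphi(j)=2^{j-1}B_0$ for $j\ge1$. A value $v$ of level $j$ satisfies $v\ge\varphi(j)\ge(v-B_0)/2$. Summing (6) against the increments of $\varphi$ gives

$$\mathbb E[\mathsf{ALG}]\ge\tfrac c2\,\mathbb E\varphi(M)\ge\tfrac c4(\mathsf{OPT}-B_0).$$

**Many samples.** If $L\ge H$, put $L'=\min\{\lfloor L/H\rfloor,d\}$. In each column, form $L'$ disjoint groups of $H$ entries. Secretly and independently choose one uniform entry from each group, and run the given mechanism on the result. Its input consists of $L'$ independent rows from $\mathcal D$, which gives the claimed ratio.

For privacy, condition on the choices in all groups except the one containing the changed entry, which we number $1$. Let $\pi_j$ and $\pi'_j$ be the probabilities of an output event on the two datasets when entry $j$ is chosen. Then $\pi_j=\pi'_j$ for $j\ne1$, and $\pi_1\le e^8\pi'_j$ for every $j$. Hence

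$$\sum_j\pi_j\le(1+e^8/H)\sum_j\pi'_j\le e^\varepsilon\sum_j\pi'_j .$$

**Few samples.** If $L<H$, pad each column with zeros to length $H$ and choose one entry as above. The privacy proof is unchanged. The chosen row comes from the instance in which each value is kept independently with probability $L/H$ and is otherwise replaced by zero.

The published rule simulates this instance with fresh coins. It rejects every arrival that is not kept and records it as zero. Continuing where the simulated rule would accept such a zero cannot decrease $Y$. The maximum is kept with probability at least $L/H$, so the comparison between $Y$ and $M$ in (6) loses only this factor. Independently rejecting arrivals in this way preserves each of the three classes of rules. □

### A.2 Comparing Counts

*Proof of Lemma 2.3.* Write $X(S)=\#\{i'<i:x_{i'}\in S\}$ and $\mu(S)=\mathbb EX(S)$. Then $\mathbb EC(S)\ge L\mu(S)$. For fixed $S$, both $X(S)$ and $C(S)$ are sums of independent indicators, so their variances are at most their means.

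Put $\eta=1/400$, and let $z_0$ be the least level with $\mathbb P(z\le z_0)\ge\eta$. Then $z\ge z_0$ except with probability $\eta$. Independence gives

$$\eta\le\mathbb P(z\le z_0)\le e^{-\mu((z_0,\infty))}.$$

By Markov's inequality, $X((z_0,\infty))\le\eta^{-1}\ln(1/\eta)$ except with probability $\eta$.

Now consider the nested intervals $[l,z_0]$ for $0\le l\le z_0$. Among those with $\mu<2^{12}$, apply Markov's inequality to the largest. Except with probability $\eta$, all of them have $X\le2^{12}/\eta$.

Group the remaining intervals by the integer $r\ge12$ with $2^r\le\mu<2^{r+1}$. Let $S^-$ and $S^+$ be the smallest and largest intervals in a nonempty group. Chebyshev's inequality gives

$$\mathbb P\big(X(S^+)\ge2^{r+2}\big)\le2^{-r-1},\qquad\mathbb P\big(C(S^-)\le L2^{r-1}\big)\le4\cdot2^{-r}.$$

Outside these events, every interval $S$ in the group satisfies $X(S)\le8C(S)/L$. The failure probabilities over all groups sum to at most $9\cdot2^{-12}<\eta$.

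Thus all these conclusions hold with probability at least $1-4\eta=99/100$. If $I$ contains an integer at least $z\ge z_0$, then $I\cap[0,z_0]$ is empty or is one of the nested intervals. Therefore

$$X(I)\le\eta^{-1}\ln(1/\eta)+2^{12}/\eta+8C(I)/L. \qquad\square$$

### A.3 The Private Sketch

*Proof of Lemma 2.4.* **Privacy.** The score in Step 1 has sensitivity one, so that step is $2$-private.

Sorted neighboring datasets interlace: $s'_{(r+1)}\le s_{(r)}$ and $s_{(r+1)}\le s'_{(r)}$ for all $r\ge1$. Hence, for $1\le r\le3W$,

$$\big[s'_{(4W+r-1)},\,s'_{(4W-r+1)}\big]\subseteq\big[s_{(4W+r)},\,s_{(4W-r)}\big]. \tag{7}$$

Each $r_\nu$ therefore has sensitivity one, and Step 2 is $2$-private. Step 3 does not access the data.

Fix the grid. Since $\psi$ is nondecreasing, (7) gives $|g-g'|\le1$. It also gives $b=b'$ unless $g=g'=0$. If $g=g'=0$, Step 5 is uniform on both datasets.

Otherwise, both datasets have the same pieces, and each load changes by at most one. For a fixed sketch, its probabilities $Q$ and $Q'$ under $Q_{\mathbf s,b}$ and $Q_{\mathbf s',b}$ then satisfy $Q\le e^2Q'$. Using $Q\le1$,

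$$1+(e^g-1)Q\ \le\ e\big(1+(e^{g'}-1)Q\big)\ \le\ e^3\big(1+(e^{g'}-1)Q'\big).$$

The denominators in Step 5 differ by a factor of at most $e$. So Step 5 is $4$-private, and the whole algorithm is $8$-private.

**The floor.** Some level has distance zero in Step 1. The chosen distance is therefore below $d+10$ except with probability $2^de^{-d-10}\le e^{-10}$. In that case,

$$\tau\le s_{(7W)}\qquad\text{and}\qquad C((\tau,\infty))\le2U.$$

**The pivot.** Since $r_{-1}=0$ and $r_d=3W$, some $\nu$ has distance zero in Step 2. By (1), the chosen distance is below $W$ with probability at least $99/100$. Then $r_\nu>W$ and $r_{\nu-1}<3W$, which gives

$$\Delta(W)\le2^\nu\qquad\text{and}\qquad\Delta(3W)>2^{\nu-1}.$$

The second inequality also holds for $\nu=0$, because $\Delta\ge1$. We can thus choose an interval $I^*$ with

$$[s_{(5W)},s_{(3W)}]\subseteq I^*\subseteq[s_{(7W)},s_{(W)}],\qquad2^{\nu-1}<|I^*|\le2^\nu .$$

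The random grid meets $I^*$ with probability greater than $1/4$. When it does, every point of $I^*$ is less than half a grid step from that grid point, and so rounds to it. Then $g=W$ and $s_{(7W)}\le b\le s_{(W)}$. In particular, $C((b,\infty))<7W$.

Finally, $\mathbb EC((\theta,\infty))<L/2$ by the definition of $\theta$. Markov's inequality gives $\mathbb P(s_{(W)}>\theta)\le L/(2W)\le1/100$. Altogether, (2) holds with probability at least

$$\tfrac{99}{100}\cdot\tfrac14-e^{-10}-\tfrac1{100}>\tfrac15. \qquad\square$$
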